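\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\up}{{\uparrow}}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathbb K}
\newcommand{\Kh}{\widehat{\mathbb K}}
\newcommand{\Gh}{\widehat G}
\newcommand{\Pow}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\dm}{\mathbin{\dot{-}}}
\newcommand{\tle}{\trianglelefteq}
\newcommand{\sle}{\sqsubseteq}
\newcommand{\lto}{\rightsquigarrow}

\title{Anonymous strategy-proof social choice\\ in an arbitrary infinite society}
\author{Claude}
\date{Autonomous unpublished manuscript}

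\begin{document}

\maketitle

\begin{abstract}
We study social choice functions on the universal weak-preference domain that are invariant under all permutations of an infinite set of voters. Basile, Bhaskara Rao and Rao classified the coalition strategy-proof ones for countably many voters and two alternatives. We remove both restrictions. For every infinite society and every set of at least two alternatives, these rules take at most two values and correspond to the upper sets of a grid of cardinal-valued counts, ordered by two explicit inequalities and one balance equation. With finitely many alternatives, every upper set has a unique nonredundant description by explicit genuine and missing corners, and we give sharp bounds on the number of missing corners. With two alternatives, one missing corner always suffices if and only if there are fewer than $\aleph_\omega$ voters. With infinitely many alternatives, some upper sets are not nonredundant unions of filters, so the description fails. Finally, we characterize the anonymous rules that are only individually strategy-proof, or only immune to coalitions smaller than a given infinite cardinal. They are all pasted together from coalition strategy-proof rules, except when only finite coalitions are deterred and there are infinitely many alternatives.
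\end{abstract}

\section{Introduction}

The subject of this paper is anonymous, non-manipulable collective choice by infinitely many voters who may declare indifference. For $n$ voters and two alternatives $a,b$, Basile, Rao and Bhaskara Rao \cite{mss} identify the anonymous strategy-proof rules with the upper sets, also called super order closed (SOC) sets, of a finite triangular grid. A point of the grid records the number of strict supporters of each alternative, and a rule is determined by the minimal points at which $a$ wins.

Basile, Bhaskara Rao and Rao \cite{countable} have carried this over to a countably infinite society, under coalitional strategy-proofness. Their Theorem 5.3 identifies the rules with the SOC subsets of an infinite grid of cardinality signatures. Minimal points no longer determine such a set, and their Proposition 6.11 shows that it is described uniquely by its minimal points and at most one exceptional region.

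Those results assume that the society is countable, that there are two alternatives, and that no coalition of any size can manipulate. We determine what happens without these assumptions. The society $V$ has any infinite cardinality $\kappa$, the set $A$ has at least two alternatives, and every weak order on $A$ is allowed. As in \cite{countable}, anonymity is invariance under all permutations of $V$. We obtain three groups of results.

\begin{enumerate}
\item \emph{Representation.} For all such $V$ and $A$, the anonymous coalition strategy-proof rules are the two-valued rules given by the SOC subsets of an explicitly ordered grid $G$ (Theorem \ref{thm:rep}).

\item \emph{Geometry.} If $A$ is finite, each SOC subset of $G$ is generated by a unique nonredundant set of corners, each of which is a finite system of thresholds. If $A$ is infinite, the corresponding order-theoretic statement is false (Theorem \ref{thm:param}). For two alternatives, the largest number of exceptional regions that a rule can need equals the number of infinite limit cardinals not exceeding $\kappa$, with $\aleph_0$ included. For a finite $A$ with at least three alternatives there is no finite bound, even in a countable society (Theorem \ref{thm:missing}).

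\item \emph{Weaker incentive requirements.} For all such $V$ and $A$ we characterize the anonymous individually strategy-proof rules (Theorem \ref{thm:isp}). For an infinite cardinal $\lambda$, the anonymous rules immune to coalitions of fewer than $\lambda$ voters are pasted together from the rules in item 1, provided that $\lambda$ is uncountable or $A$ is finite. This proviso cannot be dropped (Theorem \ref{thm:paste}).
\end{enumerate}

For $V=\N$ and $|A|=2$, items 1 and 2 give back the two results of \cite{countable} quoted above. Item 3 goes beyond that paper even in its own setting.

Although the rules in item 1 take only two values, the additional alternatives matter. Two voters who are indifferent between $a$ and $b$ may rank a third alternative differently, and a non-manipulable rule may use this information; see Barber\`a, Berga and Moreno \cite{bbm} and \cite[Example 1.1]{scw}. Each way of being indifferent must therefore be counted separately. When there are infinitely many such ways, comparing the sizes of coalitions and of their complements does not give the right order (Example \ref{ex:balance}). A further balance condition is needed.

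After \cite{countable}, the closest work is Basile, Bhaskara Rao and Rao \cite{scw}. We take from it the method of characters, the monotonicity criterion, and the separate count of each indifferent preference. That paper represents all two-valued coalition strategy-proof rules for arbitrary $V$ and $A$. Its treatment of anonymity, in Section 4, assumes finitely many voters and finitely many indifferent preferences. The plan of proving a permutation lemma and then a covering lemma, and the notion of a missing corner, come from \cite{countable}. Without anonymity, coalition strategy-proof rules with at least three values are studied by Mihara \cite{mihara}, among others. Other notions of anonymity lead to other theories: Fey \cite{fey} uses a smaller group of permutations, and Hellwig \cite{hellwig} uses distributions of preferences in an atomless population, where individual strategy-proofness is automatic.

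On the order-theoretic side, every upper set of a poset without infinite antichains is a finite union of filters. This goes back to Erd\H os and Tarski \cite{et}; see \cite{gp}. Our grids have infinite antichains, but the classical splitting argument can be applied below suitably chosen points. Our notation for missing corners adapts the vectors with entries $\omega$ of Karp and Miller \cite{km}.

Section \ref{sec:model} presents the model. Section \ref{sec:counts} is set-theoretic and contains the permutation lemma. Section \ref{sec:grid} gives the representation, and Section \ref{sec:geometry} its geometry. Section \ref{sec:small} deals with individuals and small coalitions. Conclusions are in Section \ref{sec:conclusions}, and the longer proofs are collected in Section \ref{sec:proofs}.

\section{The model and basic notation}\label{sec:model}

We work in ZFC. Let $V$ be a set of voters of infinite cardinality $\kappa$, and let $A$ be a set of alternatives with $|A|\ge2$. Write $\W$ for the set of complete and transitive relations on $A$, and $\Pow=\W^V$ for the set of profiles. A social choice function (scf, or rule) is a map $\phi:\Pow\to A$. It is \emph{anonymous} if $\phi(P\circ\pi)=\phi(P)$ for all profiles $P$ and all permutations $\pi$ of $V$. The letter $\lambda$ denotes a cardinal with $\aleph_0\le\lambda\le\kappa^+$.

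\begin{definition}[Strategy-proofness]
A nonempty set $D\subseteq V$ \emph{manipulates} $P$ if there is a profile $Q$, equal to $P$ outside $D$, with $\phi(Q)\succ_{P_i}\phi(P)$ for all $i\in D$. The scf $\phi$ is \emph{$\lambda$-CSP} if no set of fewer than $\lambda$ voters manipulates a profile. It is \emph{coalition strategy-proof} (CSP) if it is $\kappa^+$-CSP, and \emph{individually strategy-proof} (ISP) if no singleton manipulates a profile.
\end{definition}

\begin{definition}[Bands]
Two profiles $P,Q$ lie in the same \emph{$\lambda$-band} if, for some permutation $\pi$, the profiles $P$ and $Q\circ\pi$ differ at fewer than $\lambda$ voters.
\end{definition}

The $\lambda$-bands partition $\Pow$, and the only $\kappa^+$-band is $\Pow$ itself.

Given distinct alternatives $a,b$, split $\W$ into
\[
\W_a=\{W:a\succ_W b\},\qquad \Theta=\{W:a\sim_W b\},\qquad \W_b=\{W:b\succ_W a\}.
\]
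These three sets are finite if $A$ is finite, and infinite otherwise. We have $|\Theta|=1$ if $|A|=2$, and $|\Theta|\ge3$ otherwise. Put
\[
W\tle W'\quad\Longleftrightarrow\quad W=W'\ \text{ or }\ W\in\W_b\ \text{ or }\ W'\in\W_a,
\]
and write $P\tle Q$ if $P_i\tle Q_i$ for every voter $i$. This is the relation of \cite[Definition 3.1]{scw}. Finally, write $P\lto_\lambda Q$ if there is a permutation $\pi$ such that $P\tle Q\circ\pi$ and these two profiles differ at fewer than $\lambda$ voters. Both relations are reflexive and transitive. Their dependence on $(a,b)$ is left implicit, as it is for the objects defined later.

The next proposition adapts standard facts to bands. Part (i) is known for finite societies \cite{lz}. Part (ii) combines the Gibbard--Satterthwaite theorem with the argument of \cite[Theorem 3.3]{scw}.

\begin{proposition}[Reduction to two values]\label{prop:reduction}
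\hfill
\begin{enumerate}[label=(\roman*)]
\item A scf is ISP if and only if it is $\aleph_0$-CSP.
\item A scf $\phi$ is anonymous and $\lambda$-CSP if and only if, for every $\lambda$-band $B$, there are distinct $a,b\in A$ such that $\phi(B)\subseteq\{a,b\}$ and
\[
P,Q\in B,\quad \phi(P)=a,\quad P\lto_\lambda Q\quad\Longrightarrow\quad\phi(Q)=a.
\]
In that case the implication holds for every pair $(a,b)$ with $\phi(B)\subseteq\{a,b\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:reduction}.
\end{proof}

A subset $C$ of a poset is \emph{SOC} if it contains every point lying above one of its points. We write $\up M$ for the least SOC set containing $M$. A set is \emph{directed} if it is nonempty and any two of its points have a common \emph{lower} bound in it. A \emph{filter} is a directed SOC set. A family of sets is \emph{nonredundant} if each member has a \emph{private point}, that is, a point belonging to no other member.

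We use Dickson's lemma in the following standard form. In a finite product of well-ordered sets, ordered coordinatewise, every nonempty subset has a minimal element and every antichain is finite.

\section{Count vectors on an arbitrary set}\label{sec:counts}

Fix distinct $a,b\in A$. In this section we determine when one profile can be relabelled so as to dominate another.

The \emph{type} of a preference $W$ is $a$ if $W\in\W_a$, is $b$ if $W\in\W_b$, and is $W$ itself if $W\in\Theta$. The \emph{count vector} of a map $P:D\to\W$ is the family of cardinals
\[
p=\bigl(p_a,(p_\theta)_{\theta\in\Theta},p_b\bigr)
\]
giving the number of members of $D$ of each type.

For cardinals $r,s$, let $r\dm s$ be the least cardinal $d$ with $r\le s+d$. It equals $0$ if $r\le s$. If $r>s$, it equals $r-s$ for finite $r$, and $r$ for infinite $r$. In all cases $r=\min(r,s)+(r\dm s)$. For count vectors $p,q$ put
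\[
e(p,q)=\sum_{\theta\in\Theta}(p_\theta\dm q_\theta),
\qquad
\rho(p,q)=\sum_{\theta\in\Theta:\ p_\theta=q_\theta\ge\aleph_0}p_\theta .
\]
Thus $e(p,q)$ counts the indifferent voters who have to change type in passing from $p$ to $q$. The cardinal $\rho(p,q)$ is the total size of the infinite indifferent groups whose count does not change. Such groups can release or absorb voters unnoticed.

\begin{definition}[Order on count vectors]
We write $p\sle q$ if
\begin{align}
p_a+e(p,q)&\le q_a,\tag{O1}\label{O1}\\
q_b+e(q,p)&\le p_b,\tag{O2}\label{O2}\\
p_a+p_b+e(p,q)+\rho(p,q)&=q_a+q_b+e(q,p)+\rho(p,q).\tag{O3}\label{O3}
\end{align}
\end{definition}

\begin{lemma}[General permutation lemma]\label{lem:perm}
Let $D,D'$ be any sets, and let $P:D\to\W$ and $Q:D'\to\W$ have count vectors $p$ and $q$. There is a bijection $\pi:D\to D'$ with $P\tle Q\circ\pi$ if and only if $p\sle q$.
\end{lemma}

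\begin{proof}
See Appendix \ref{app:perm}.
\end{proof}

In particular, $\sle$ is reflexive and transitive. For finite $A$ it takes a simpler form, similar to Hall's marriage condition. For $S\subseteq\Theta$ put
\[
p(S)=\sum_{\theta\in S}p_\theta,\qquad f_S(p)=p_a+p(S),\qquad g_S(p)=p_b+p(S).
\]
The vectors $f(p)=(f_S(p))_{S\subseteq\Theta}$ and $g(p)=(g_S(p))_{S\subseteq\Theta}$ are compared coordinatewise.

\begin{lemma}[Threshold form]\label{lem:threshold}
Let $A$ be finite, and let $p,q$ be count vectors with total $\kappa$. Then $p\sle q$ if and only if $f(p)\le f(q)$ and $g(p)\ge g(q)$.
\end{lemma}

\begin{proof}
Some coordinate of $p$ equals $\kappa$. If it is $p_\theta$, then either $q_\theta=\kappa$ and $\rho(p,q)=\kappa$, or $q_\theta<\kappa$ and $e(p,q)=\kappa$. Hence the left side of \eqref{O3} is always $\kappa$. By symmetry so is the right side.

Since $p(S)\le q(S)+e(p,q)$, condition \eqref{O1} gives $f(p)\le f(q)$. Conversely, assume $f(p)\le f(q)$ and take $S=\{\theta:p_\theta>q_\theta\}$, so that
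\[
p_a+p(S)\le q_a+q(S).
\]
If $p(S)$ is finite, then $p(S)=e(p,q)+q(S)$, and cancelling the finite summand $q(S)$ gives \eqref{O1}. If $p(S)$ is infinite, then $q(S)<p(S)=e(p,q)$ because $S$ is finite. The left side of the display is then an infinite cardinal greater than $q(S)$, so it is at most $q_a$. This is again \eqref{O1}. Symmetrically, \eqref{O2} is equivalent to $g(p)\ge g(q)$.
\end{proof}

\section{The universal weak domain and its grid}\label{sec:grid}

\begin{definition}[Grid and character]
The \emph{grid} $(G,\sle)$ of the pair $(a,b)$ is the poset obtained from the count vectors with total $\kappa$ by identifying $p$ and $q$ whenever $p\sle q\sle p$. The \emph{character} $\chi(P)\in G$ of a profile is the class of its count vector. For $C\subseteq G$, the scf $\phi_C$ chooses $a$ if $\chi(P)\in C$, and $b$ otherwise.
\end{definition}

The identification can be read off from \eqref{O1}--\eqref{O3}. Two distinct vectors are identified exactly when $p_a=q_a$ and $p_b=q_b$ are both infinite and $e(p,q)+e(q,p)\le\min(p_a,p_b)$.

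\begin{theorem}[Canonical representation]\label{thm:rep}
Let $V$ be any infinite set and let $|A|\ge2$. Every anonymous CSP scf takes at most two values. For distinct $a,b\in A$, the map $C\mapsto\phi_C$ is a bijection from the SOC subsets of $(G,\sle)$ onto the anonymous CSP scfs with values in $\{a,b\}$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:reduction}(ii) with $\lambda=\kappa^+$. It gives the first assertion. By Lemma \ref{lem:perm}, $P\lto_{\kappa^+}Q$ is equivalent to $\chi(P)\sle\chi(Q)$. So $\phi:\Pow\to\{a,b\}$ is anonymous and CSP exactly when $\phi(P)=a$ and $\chi(P)\sle\chi(Q)$ imply $\phi(Q)=a$. Every $\phi_C$ with $C$ SOC has this property. A rule with this property equals $\phi_C$ for $C=\up\{\chi(P):\phi(P)=a\}$. Since $\chi$ is onto, different sets give different rules.
\end{proof}

\begin{remark}
Let $V=\N$ and $A=\{a,b\}$. Then $(f_\varnothing,g_\Theta)$ gives the size of the set of supporters of $a$ and the size of its complement. This is its cardinality signature in the sense of \cite{countable}. The pair $(g_\varnothing,f_\Theta)$ does the same for $b$. By Lemma \ref{lem:threshold}, $G$ is the triangular grid of that paper, and Theorem \ref{thm:rep} becomes \cite[Theorem 5.3]{countable}.
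\end{remark}

\begin{example}[The balance condition is needed]\label{ex:balance}
Let $V=\N$, let $A$ be infinite, and take distinct $\theta_1,\theta_2,\ldots\in\Theta$ and some $W\in\W_a$. Consider the profiles
\[
P=(\theta_1,\theta_2,\theta_3,\ldots),\qquad Q=(W,\theta_1,\theta_2,\ldots).
\]
Their count vectors satisfy \eqref{O1} and \eqref{O2}, and also $f(p)\le f(q)$ and $g(p)=g(q)$. But \eqref{O3} reads $0=1$. Hence the anonymous CSP rule given by $\up\{\chi(P)\}$ chooses $a$ at $P$ and $b$ at $Q$, although the counts of $Q$ are those of $P$ with one more supporter of $a$.
\end{example}

\section{The geometry of the SOC subsets of the grid}\label{sec:geometry}

Theorem \ref{thm:rep} leaves us with the task of describing the SOC subsets of $G$. Except where we say otherwise, $A$ is finite in this section.

\subsection{Corners and their regions}

Let $\K$ be the set of cardinals not exceeding $\kappa$, and let $\Lambda$ be the set of infinite limit cardinals in $\K$. We count $\aleph_0$ as a limit cardinal. For each $\mu\in\Lambda$, insert a new symbol $\mu^-$ immediately below $\mu$. This gives a well-ordered set $\Kh$ with maximum $\kappa$, which for large $\kappa$ begins
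\[
0<1<2<\cdots<\aleph_0^-<\aleph_0<\aleph_1<\cdots<\aleph_\omega^-<\aleph_\omega<\cdots .
\]
For a cardinal $c$, the inequality $c\le\mu^-$ means $c<\mu$. A finite sum in $\Kh$ is the ordinary sum if all its terms are in $\N_0$, and is the largest term otherwise. This extends cardinal addition, and it defines $f(x)$ and $g(x)$ for vectors with coordinates in $\Kh$.

\begin{definition}[Corners]
A \emph{corner} is a vector $x=(x_a,(x_\theta)_{\theta\in\Theta},x_b)$ with coordinates in $\Kh$ such that:
\begin{enumerate}[label=(C\arabic*)]
\item some coordinate equals $\kappa$;
\item $x_a$ is a cardinal, and so is every $x_\theta$ greater than $x_a$;
\item if $m(x)=\min(x_a,x_b)$ is not in $\N_0$, then $x_\theta\ge m(x)$ for all $\theta$.
\end{enumerate}
A corner is \emph{genuine} if all its coordinates are cardinals, and \emph{missing} otherwise. The set $\Gh$ of corners is ordered by
\[
x\sle y\quad\Longleftrightarrow\quad f(x)\le f(y)\ \text{ and }\ g(x)\ge g(y).
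\]
\end{definition}

Condition (C2) is equivalent to all the $f_S(x)$ being cardinals. Condition (C3) is a normalization: when $m(x)\notin\N_0$, replacing each $x_\theta$ by $\max(x_\theta,m(x))$ changes neither $f$ nor $g$, and preserves (C1) and (C2).

A corner is determined by $f(x)$ and $g(x)$. Indeed $x_a=f_\varnothing(x)$ and $x_b=g_\varnothing(x)$. If one of these is in $\N_0$, we recover $x_\theta$ by cancelling it from $f_{\{\theta\}}(x)$ or $g_{\{\theta\}}(x)$. Otherwise $x_\theta=\min(f_{\{\theta\}}(x),g_{\{\theta\}}(x))$. Hence $\Gh$ is a poset, and by Lemma \ref{lem:threshold} we may identify $G$ with the set of genuine corners.

The \emph{region} of a corner $x$ is $R_x=\{q\in G:x\sle q\}$. It is defined by finitely many thresholds. For each $S\subseteq\Theta$, at least $f_S(x)$ voters must support $a$ or have a preference in $S$, and at most $g_S(x)$ voters may support $b$ or have a preference in $S$.

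\begin{proposition}[The filters of $G$]\label{prop:filters}
Let $A$ be finite. The map $x\mapsto R_x$ is a bijection from $\Gh$ onto the set of filters of $G$. Moreover, $R_y\subseteq R_x$ if and only if $x\sle y$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:filters}.
\end{proof}

\subsection{The nonredundant parametrization}

\begin{definition}[Admissible sets]
A set $X\subseteq\Gh$ is \emph{admissible} if it is an antichain and no missing corner $x\in X$ satisfies $R_x\subseteq\bigcup_{y\in X\setminus\{x\}}R_y$.
\end{definition}

A genuine member of an antichain is a private point of its own region. So $X$ is admissible exactly when $\{R_x:x\in X\}$ is nonredundant. Every finite antichain is admissible, because a filter covered by finitely many SOC sets is contained in one of them.

For a SOC set $C$ and $r\in C$, write $C_r=\{p\in C:p\sle r\}$. We call $r$ an \emph{anchor} of $C$ if $C_r$ is directed. Minimal points are anchors. A nonempty SOC set may have no minimal points, but it always has enough anchors.

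\begin{lemma}[Covering lemma]\label{lem:cover}
Let $A$ be finite and let $C\subseteq G$ be SOC. Every point of $C$ lies above an anchor of $C$.
\end{lemma}

\begin{proof}
Let $q\in C$, and choose $p\in C_q$ with $f(p)$ minimal in $f(C_q)$. Then $f$ is constant on $C_p$. Hence $g$ embeds $C_p$, with its order reversed, in a finite product of well-ordered sets. By Dickson's lemma, $C_p$ has no infinite antichain.

Suppose that $C_p$ contains no anchor. Put $r_0=p$ and choose recursively $s_n,r_{n+1}\in C_{r_n}$ with no common lower bound in $C$. For $k>n$ we have $s_k\sle r_{n+1}$. If $s_k$ and $s_n$ were comparable, the smaller would be a common lower bound of $s_n$ and $r_{n+1}$. So the $s_n$ form an infinite antichain in $C_p$, a contradiction.
\end{proof}

\begin{theorem}[Nonredundant parametrization]\label{thm:param}
Let $V$ be any infinite set.
\begin{enumerate}[label=(\roman*)]
\item If $A$ is finite, then $X\mapsto\bigcup_{x\in X}R_x$ is a bijection from the admissible sets onto the SOC subsets of $G$. The genuine members of $X$ are exactly the minimal points of the corresponding SOC set.
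\item If $A$ is infinite, some SOC subset of $G$ is not the union of any nonredundant family of filters.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:param}.
\end{proof}

For finite $A$, Theorems \ref{thm:rep} and \ref{thm:param} list each anonymous CSP rule with values in $\{a,b\}$ exactly once. One picks an admissible set, and the rule chooses $a$ when the thresholds of at least one of its corners are met.

\subsection{The number of missing corners}

\begin{theorem}[Sharp bounds on missing corners]\label{thm:missing}
\hfill
\begin{enumerate}[label=(\roman*)]
\item If $|A|=2$, the largest number of missing corners in an admissible set is $|\Lambda|$. This number is one if and only if $\kappa<\aleph_\omega$, and it is finite if and only if $\kappa<\aleph_{\omega\cdot\omega}$.
\item If $A$ is finite, $|A|\ge3$ and $\kappa<\aleph_\omega$, every admissible set has finitely many missing corners, and every finite number occurs.
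\item If $A$ is finite, $|A|\ge3$ and $\kappa\ge\aleph_\omega$, the largest number of missing corners in an admissible set is the infinite cardinal $|\K|$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:missing}.
\end{proof}

\begin{remark}
Let $V=\N$ and $|A|=2$. The following table lists all missing corners $(x_a,x_\theta,x_b)$, with $k,\ell\in\N_0$, and the names of their regions in \cite{countable}.
\[
\begin{array}{c|c|c|c}
(k,\aleph_0,\aleph_0^-)&(\aleph_0,\aleph_0,\aleph_0^-)&(\aleph_0,\aleph_0^-,\aleph_0^-)&(\aleph_0,\aleph_0^-,\ell)\\ \hline
J_{k,\infty}&J_{\infty,\infty}&K_{\infty,\infty}&K_{\infty,\ell}
\end{array}
\]
So Theorems \ref{thm:param}(i) and \ref{thm:missing}(i) reduce to \cite[Proposition 6.11]{countable}. A single exceptional region suffices there because $\Lambda=\{\aleph_0\}$.
\end{remark}

\begin{example}[A third alternative]\label{ex:three}
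Let $V=\N$ and $A=\{a,b,c\}$. The members of $\Theta$ are
\[
\theta_1:\ c\succ a\sim b,\qquad \theta_2:\ a\sim b\succ c,\qquad \theta_3:\ a\sim b\sim c.
\]
Fix $n\in\N_0$. Choose $a$ if nobody prefers $b$ to $a$, at most $n$ voters report $\theta_1$ or $\theta_2$, and finitely many report $\theta_3$. Choose $b$ otherwise. The admissible set of this rule consists of the $n+1$ missing corners $\bigl(\aleph_0,(j,n-j,\aleph_0^-),0\bigr)$ with $0\le j\le n$.
\end{example}

\section{Manipulation by individuals and by small coalitions}\label{sec:small}

We now allow $A$ to be arbitrary again and weaken the incentive requirement. By Proposition \ref{prop:reduction}, a rule can be specified independently on each band. It remains to compute $\lto_\lambda$ within a band. The case $\lambda=\aleph_0$ needs some further notation.

Let $B$ be an $\aleph_0$-band, and let $Z$ be the set of preferences held by infinitely many voters. This set, and the multiplicities of its members, are the same at all profiles of $B$. For $P,Q\in B$ and $W\notin Z$, define the integer
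\[
\delta_W=|Q^{-1}(W)|-|P^{-1}(W)|.
\]
Only finitely many $\delta_W$ are nonzero. Given distinct $a,b\in A$, write $P\sle_BQ$ if
\begin{align}
Z\cap\W_a\ne\varnothing\quad&\text{or}\quad \sum_{W\in\W_a\setminus Z}\delta_W\ \ge\sum_{\theta\in\Theta\setminus Z}\max(-\delta_\theta,0),\tag{L1}\label{L1}\\
Z\cap\W_b\ne\varnothing\quad&\text{or}\quad -\sum_{W\in\W_b\setminus Z}\delta_W\ \ge\sum_{\theta\in\Theta\setminus Z}\max(\delta_\theta,0).\tag{L2}\label{L2}
\end{align}

\begin{lemma}[Permutation lemma within a band]\label{lem:local}
Let $P,Q$ belong to the same $\lambda$-band $B$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda=\aleph_0$, then $P\lto_\lambda Q$ if and only if $P\sle_BQ$.
\item If $\lambda$ is uncountable or $A$ is finite, then $P\lto_\lambda Q$ if and only if $\chi(P)\sle\chi(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

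In particular, $\sle_B$ is reflexive and transitive.

\begin{theorem}[Individually strategy-proof rules]\label{thm:isp}
Let $V$ be any infinite set and let $|A|\ge2$. A scf $\phi$ is anonymous and ISP if and only if, for every $\aleph_0$-band $B$, there are distinct $a,b\in A$ such that $\phi(B)\subseteq\{a,b\}$ and the set $\{P\in B:\phi(P)=a\}$ is closed upwards under $\sle_B$.
\end{theorem}

\begin{proof}
Combine both parts of Proposition \ref{prop:reduction} with Lemma \ref{lem:local}(i).
\end{proof}

\begin{theorem}[Pasting]\label{thm:paste}
Let $V$ be any infinite set, and suppose that $\lambda$ is uncountable or $A$ is finite. A scf is anonymous and $\lambda$-CSP if and only if on each $\lambda$-band it coincides with some anonymous CSP scf. If $\lambda=\aleph_0$ and $A$ is infinite, the ``only if'' part fails for every infinite $V$.
\end{theorem}

\begin{proof}
Permutations, and deviations by fewer than $\lambda$ voters, stay within a band. This gives the ``if'' part. Conversely, let $\phi$ be anonymous and $\lambda$-CSP, let $B$ be a band, and take $a,b$ as in Proposition \ref{prop:reduction}(ii). Put
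\[
C=\up\{\chi(P):P\in B,\ \phi(P)=a\}.
\]
By Lemma \ref{lem:local}(ii), $\phi=\phi_C$ on $B$. By Theorem \ref{thm:rep}, $\phi_C$ is anonymous and CSP.

Now let $\lambda=\aleph_0$ and let $A$ be infinite. Choose a profile $P$ at which $\aleph_0$ voters have pairwise distinct preferences in $\W_a$ and the remaining voters, $\kappa$ in number, are totally indifferent. Let $B$ be its band. Put $\phi(Q)=a$ if $Q\in B$ and $P\sle_BQ$, and $\phi(Q)=b$ otherwise. By Theorem \ref{thm:isp}, $\phi$ is anonymous and ISP.

Let $Q$ arise from $P$ by making one supporter of $a$ totally indifferent. Then \eqref{L1} fails, so $\phi(Q)=b$, whereas $\phi(P)=a$. Yet $P$ and $Q$ have the same count vector. By Theorem \ref{thm:rep}, no anonymous CSP rule agrees with $\phi$ at both profiles.
\end{proof}

\begin{example}[Two alternatives and countably many voters]
Let $V=\N$ and $|A|=2$. An $\aleph_0$-band is determined by the nonempty set $Z\subseteq\W$, so there are seven bands. In the notation of \cite{countable}, five of them are mapped by $\chi$ onto
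\[
\N_0\times\N_0,\qquad \N_0\times\{\infty\},\qquad \{\infty\}\times\N_0,\qquad E,\qquad F,
\]
where $E$ and $F$ are the triangles of cofinite support for $b$ and for $a$. The other two are both mapped to $(\infty,\infty)$, and differ in whether infinitely many voters are indifferent. An anonymous ISP rule therefore amounts to a SOC subset of each of the five pieces and an outcome for each of the last two bands, all chosen independently.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The grid representation of \cite{countable} extends to every infinite society and every set of alternatives, once the grid is ordered by \eqref{O1}--\eqref{O3}. Its nonredundant parametrization by filters extends to every infinite society exactly when there are finitely many alternatives. Among these cases, one exceptional region always suffices exactly when there are two alternatives and fewer than $\aleph_\omega$ voters.

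The results also show what is gained by deterring large coalitions. With finitely many alternatives, an anonymous individually strategy-proof rule already agrees with a coalition strategy-proof rule on each $\aleph_0$-band. Deterring all coalitions requires the same rule to serve on every band.

We have used the universal domain and invariance under all permutations throughout. Restricted domains and weaker symmetry requirements, such as that of \cite{fey}, are not covered.

\section{Appendix: proofs}\label{sec:proofs}

\subsection{ }\label{app:reduction}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
(i) Only one implication needs proof. Let $\phi$ be ISP, and suppose that a finite set $D$ manipulates $P$ by means of $Q$. Put $x=\phi(P)$ and $y=\phi(Q)$. Let $W$ rank $y$ first, $x$ second, and all other alternatives strictly lower.

Starting from $P$, give the members of $D$ the preference $W$, one at a time. The outcome stays $x$. Indeed, a change to $y$ would let voter $i$ gain by reporting $W$ instead of $P_i$, and a change to a third alternative would let $i$ gain by reporting $P_i$ instead of $W$. Now do the same starting from $Q$. The outcome stays $y$, since otherwise voter $i$ would gain by reporting $Q_i$ instead of $W$. Both procedures end at the same profile, a contradiction.

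(ii) We use the Gibbard--Satterthwaite theorem \cite{gibbard,satt}: for finitely many voters with arbitrary strict rankings of three alternatives, every onto strategy-proof rule is dictatorial.

Let $\phi$ be anonymous and $\lambda$-CSP. Suppose that it takes distinct values $y_1,y_2,y_3$ at profiles $P^1,P^2,P^3$ of a band $B$. After permuting voters, we may assume that these profiles agree outside a set $D$ with $2\le|D|<\lambda$. Partition $D$ into a finite number $n\ge2$ of blocks of equal cardinality, using singletons if $D$ is finite and two blocks otherwise.

Extend each strict ranking of $Y=\{y_1,y_2,y_3\}$ to $A$ by tying the other alternatives below $Y$. Given $n$ rankings of $Y$, assign the $j$th to all members of the $j$th block, keep $P^1$ outside $D$, and apply $\phi$. This defines a rule $\psi$ for $n$ voters. Its values lie in $Y$, since otherwise $D$ would manipulate by means of $P^1$. If everybody ranks $y_k$ first its value is $y_k$, since otherwise $D$ would manipulate by means of $P^k$. It is strategy-proof because no block can manipulate, and anonymous because the blocks have equal cardinality. An anonymous rule for $n\ge2$ voters has no dictator, so this contradicts the Gibbard--Satterthwaite theorem.

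Take any distinct $a,b$ with $\phi(B)\subseteq\{a,b\}$. Let $P,Q\in B$ satisfy $\phi(P)=a$ and $P\lto_\lambda Q$. By anonymity we may assume that $P\tle Q$ and that $D=\{i:P_i\ne Q_i\}$ has fewer than $\lambda$ members. Put $D_1=\{i\in D:P_i\in\W_b\}$, and let $R$ equal $Q$ on $D_1$ and $P$ elsewhere. Then $\phi(R)=a$, since otherwise $D_1$ manipulates $P$. Every $i\in D\setminus D_1$ has $Q_i\in\W_a$. Hence $\phi(Q)=a$, since otherwise $D\setminus D_1$ manipulates $Q$ by means of $R$.

Conversely, assume the stated condition. We have $P\lto_\lambda P\circ\pi\lto_\lambda P$ for all $P$ and $\pi$, so $\phi$ is anonymous. Suppose that fewer than $\lambda$ voters manipulate $P$ by means of $Q$. The two profiles lie in one band, with associated pair $(a,b)$. If $\phi(P)=a$ and $\phi(Q)=b$, the manipulators have preferences in $\W_b$, so $P\lto_\lambda Q$. If $\phi(P)=b$ and $\phi(Q)=a$, they have preferences in $\W_a$, so $Q\lto_\lambda P$. Either case contradicts the condition.
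\end{proof}

\subsection{ }\label{app:perm}

\begin{proof}[Proof of Lemma \ref{lem:perm}]
A bijection $\pi$ satisfies $P\tle Q\circ\pi$ exactly when the only changes of type it makes are from $b$ to $a$, from some $\theta$ to $a$, and from $b$ to some $\theta$. Let $w$, $o_\theta$ and $n_\theta$ count these changes, and let $k_\theta$ count the voters who keep type $\theta$. Then
\begin{equation}\label{flow}
\begin{gathered}
p_\theta=k_\theta+o_\theta,\qquad q_\theta=k_\theta+n_\theta\qquad(\theta\in\Theta),\\
q_a=p_a+w+\sum_\theta o_\theta,\qquad p_b=q_b+w+\sum_\theta n_\theta .
\end{gathered}
\end{equation}
Conversely, given a solution of \eqref{flow} in cardinals, we can partition $D$ and $D'$ into pieces of these sizes and match corresponding pieces. So we must show that \eqref{flow} is solvable if and only if $p\sle q$.

Put $\Theta_0=\{\theta:p_\theta=q_\theta\ge\aleph_0\}$ and $\rho=\rho(p,q)$. Let $\rho_\theta=p_\theta$ for $\theta\in\Theta_0$, and $\rho_\theta=0$ otherwise.

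\medskip\noindent
\emph{Necessity.} Since $p_\theta\le q_\theta+o_\theta$, we have $o_\theta\ge p_\theta\dm q_\theta$. This gives \eqref{O1}, and \eqref{O2} follows in the same way. Next, for every $\theta$,
\begin{equation}\label{term}
n_\theta+(p_\theta\dm q_\theta)+\rho_\theta=o_\theta+(q_\theta\dm p_\theta)+\rho_\theta .
\end{equation}
If $p_\theta$ and $q_\theta$ are finite, this follows from $p_\theta-q_\theta=o_\theta-n_\theta$. If $\theta\in\Theta_0$, both sides equal $p_\theta$. If $p_\theta$ is infinite and exceeds $q_\theta$, then $k_\theta,n_\theta<p_\theta$, so $o_\theta=p_\theta$ and both sides equal $p_\theta$. The remaining case is symmetric. Summing \eqref{term} over $\theta$ and adding $p_a+q_b+w$ to both sides gives \eqref{O3}.

\medskip\noindent
\emph{Sufficiency.} Put $u=p_a+e(p,q)$ and $v=q_b+e(q,p)$. The hypotheses say that $u\le q_a$, that $v\le p_b$, and that $u+p_b+\rho$ and $q_a+v+\rho$ have a common value $\nu$. We find cardinals $w,s,t$ with
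\begin{equation}\label{slack}
q_a=u+w+s,\qquad p_b=v+w+t,\qquad s,t\le\rho .
\end{equation}
If $\rho=\nu$, take $w=0$, $s=q_a\dm u$ and $t=p_b\dm v$. If $\rho<\nu$, take $s=t=0$ and choose $w$ as follows. For finite $\nu$, take $w=q_a-u=p_b-v$. For infinite $\nu$ we have $\max(u,p_b)=\max(q_a,v)=\nu$, and there are three cases.
\begin{itemize}
\item If $q_a=p_b=\nu$, take $w=\nu$.
\item If $p_b<\nu$, then $u=q_a=\nu$. Take $w=p_b\dm v$.
\item If $q_a<\nu$, then $v=p_b=\nu$. Take $w=q_a\dm u$.
\end{itemize}
This establishes \eqref{slack}.

Now put $k_\theta=\min(p_\theta,q_\theta)$ for all $\theta$. For $\theta\notin\Theta_0$, put $o_\theta=p_\theta\dm q_\theta$ and $n_\theta=q_\theta\dm p_\theta$. For $\theta\in\Theta_0$, choose $o_\theta,n_\theta\le p_\theta$ whose sums over $\Theta_0$ are $s$ and $t$. This is possible because a disjoint union of sets of sizes $p_\theta$, $\theta\in\Theta_0$, has subsets of sizes $s$ and $t$. These cardinals solve \eqref{flow}.
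\end{proof}

\subsection{ }\label{app:filters}

\begin{proof}[Proof of Proposition \ref{prop:filters}]
Let $x$ be a corner. An \emph{approximant} of $x$ is a vector $p$ obtained by replacing each coordinate of the form $\mu^-$ with a cardinal below $\mu$. By (C1) it has total $\kappa$, so it represents a point of $G$. By (C2), every replaced $x_\theta$ lies below $x_a$, which is then infinite. Hence $f(p)=f(x)$. Also $g(p)\le g(x)$, so $p\in R_x$.

If $g_S(x)$ is a cardinal, then $g_S(p)=g_S(x)$, because either no term of this sum was replaced or its largest term is an infinite cardinal. If $g_S(x)=\mu^-$, then some term is $\mu^-$, and $g_S(p)$ is at least the cardinal that replaced it.

Given $q,q'\in R_x$, we can therefore choose the replacements large enough to have $p\sle q$ and $p\sle q'$, since there are only finitely many inequalities to meet. So $R_x$ is a filter. The approximants also show that
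\[
f_S(x)=\min_{q\in R_x}f_S(q),\qquad g_S(x)=\sup_{q\in R_x}g_S(q),
\]
where the supremum is taken in $\Kh$. Thus $R_y\subseteq R_x$ implies $x\sle y$. The converse holds by transitivity. In particular, $x\mapsto R_x$ is injective.

\medskip
Now let $F$ be a filter. Put $\alpha_S=\min_Ff_S$ and $\beta_S=\sup_Fg_S$, again in $\Kh$. Every nonzero cardinal has an immediate predecessor in $\Kh$. Hence every cardinal $c\le\beta_S$ satisfies $c\le g_S(p)$ for some $p\in F$.

Suppose that $q\in G$ has $f(q)\ge\alpha$ and $g(q)\le\beta$. Each of the finitely many inequalities defining $p\sle q$ then holds for some $p\in F$. A common lower bound of these points in $F$ satisfies all of them, so $q\in F$. Therefore
\[
F=\{q\in G:f(q)\ge\alpha,\ g(q)\le\beta\},
\]
and it remains to find a corner $x$ with $f(x)=\alpha$ and $g(x)=\beta$.

Give $\Kh$ the order topology. It is compact and Hausdorff, being well ordered with a maximum. Finite sums are continuous, as one sees from three cases. Tuples from $\N_0$ are isolated points. On the open set where the largest term is at least $\aleph_0$, the sum is the maximum. Finally, the intervals $(n,\aleph_0^-]$ form a neighbourhood base at $\aleph_0^-$, and a sum lies in such an interval whenever its largest term does.

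View the points of $F$ as genuine corners. Directed downwards, they form a net in a finite power of $\Kh$, and this net has a cluster point $x$. By monotonicity, $(f(p),g(p))$ converges to $(\alpha,\beta)$ along the net. By continuity, $f(x)=\alpha$ and $g(x)=\beta$. The vector $x$ satisfies (C1), which is a closed condition. It satisfies (C2), because every $\alpha_S$ is a cardinal. Normalizing it to obtain (C3) gives the required corner.
\end{proof}

\subsection{ }\label{app:param}

\begin{proof}[Proof of Theorem \ref{thm:param}]
Let $C\subseteq G$ be SOC. For an anchor $r$, the set $F_r=\up C_r$ is a filter contained in $C$. We start with two observations that hold for any $A$.

\medskip\noindent
(a) \emph{If $r,r'$ are anchors and $r\in F_{r'}$, then $F_r=F_{r'}$.} There is a point $p\in C_r\cap C_{r'}$. Since $C_r$ is directed, each of its points lies above a point of $C_p$. Hence $F_r=\up C_p$, and likewise $F_{r'}=\up C_p$.

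\medskip\noindent
(b) \emph{If $C$ is the union of a family $\mathcal H$ of filters and $r$ is a private point of $H\in\mathcal H$, then $r$ is an anchor and $H=F_r$.} Any $p\in C_r$ belongs to a member of $\mathcal H$. That member contains $r$, so it is $H$. Thus $C_r=\{p\in H:p\sle r\}$. Since $H$ is a filter, this set is directed and generates $H$.

\medskip
(i) Let $\mathcal F=\{F_r:r\text{ is an anchor of }C\}$. By Lemma \ref{lem:cover}, its union is $C$. By (a), $r$ is a private point of $F_r$, so $\mathcal F$ is nonredundant. By (b), every nonredundant family of filters with union $C$ is contained in $\mathcal F$. It equals $\mathcal F$, because no proper subfamily of $\mathcal F$ covers $C$. Proposition \ref{prop:filters} now gives a unique admissible $X$ with $C=\bigcup_{x\in X}R_x$.

A minimal point $r$ of $C$ is an anchor with $F_r=R_r$, so $r\in X$. Conversely, a genuine $x\in X$ is a private point of $R_x$. By (b), $C_x\subseteq R_x$, so $C_x=\{x\}$ and $x$ is minimal.

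\medskip
(ii) As $\Theta$ is infinite, we can choose distinct preferences $\theta_s\in\Theta$ indexed by the finite binary words $s$. Let $p^s$ be the count vector with $p^s_a=\kappa$, with one voter of type $\theta_u$ for each initial segment $u$ of $s$ (including $s$), and with all other coordinates zero.

Conditions \eqref{O1} and \eqref{O3} hold between any two of these vectors. By \eqref{O2}, $p^t\sle p^s$ exactly when $e(p^s,p^t)=0$, that is, when $s$ is an initial segment of $t$. Let $C$ be the SOC set generated by all the $p^s$. Every $r\in C$ lies above some $p^s$, and hence above $p^{s0}$ and $p^{s1}$. These two points have no common lower bound in $C$, since no word extends both $s0$ and $s1$. So $C$ is nonempty and has no anchor. By (b), it is not the union of a nonredundant family of filters.
\end{proof}

\subsection{ }\label{app:missing}

\begin{proof}[Proof of Theorem \ref{thm:missing}]
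We first construct, for any finite $A$, an admissible set of $|\Lambda|$ missing corners. Let $\Lambda'$ consist of $\aleph_0$ and of those members of $\Lambda$ that have an immediate predecessor in $\Lambda$. Since $\Lambda$ is well ordered, $|\Lambda'|=|\Lambda|$. For $\mu\in\Lambda'$, let $d_\mu$ be that predecessor, with $d_{\aleph_0}=0$. Define a corner and a point of $G$ by
\[
x^\mu=(\mu,(\kappa,\ldots,\kappa),\mu^-),\qquad q^\mu=(\mu,(\kappa,\ldots,\kappa),d_\mu).
\]
For $\mu,\nu\in\Lambda'$, we have $x^\nu\sle q^\mu$ if and only if $d_\mu<\nu\le\mu$, that is, $\nu=\mu$. So each region $R_{x^\mu}$ has a private point, and $\{x^\mu:\mu\in\Lambda'\}$ is admissible.

\medskip
(i) For the upper bound it suffices to cover the missing corners $(x_a,x_\theta,x_b)$ by $|\Lambda|$ chains. Suppose that $x_b$ is a cardinal. Then $x_\theta=\mu^-$ for some $\mu\in\Lambda$. Now (C2) gives $x_a\ge\mu$, then (C3) gives $x_b<\mu$, and then (C1) gives $x_a=\kappa$. So every missing corner belongs, for some $\mu\in\Lambda$, to one of the sets
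\[
M_\mu=\{x\in\Gh:x_b=\mu^-\},\qquad N_\mu=\{(\kappa,\mu^-,c):c\in\K,\ c<\mu\}.
\]
On $M_\mu$ we have $f_\Theta=\kappa$ and $g_\varnothing=\mu^-$, and at each point at least one of $f_\varnothing$ and $g_\Theta$ equals $\kappa$. The points with $g_\Theta=\kappa$ form a chain, the points with $f_\varnothing=\kappa$ form a chain, and the former lie below the latter. So $M_\mu$ is a chain.

On $N_\mu$ we have $f_\varnothing=f_\Theta=\kappa$, $g_\varnothing=c$ and $g_\Theta=\mu^-$. So $N_\mu$ is a chain lying above $M_\mu$, and $M_\mu\cup N_\mu$ is a chain. This proves the bound. The last sentence of (i) holds because $\Lambda$ consists of $\aleph_0$ and the cardinals $\aleph_\xi\le\kappa$ with $\xi$ a limit ordinal.

\medskip
(ii) Here $\Kh\setminus\N_0$ is finite. The \emph{pattern} of a corner is obtained by replacing each of its coordinates in $\N_0$ with one common symbol. There are finitely many patterns. By (C2), a missing corner has $x_a\notin\N_0$ or $x_b\notin\N_0$. In the first case its pattern determines $f(x)$, and in the second it determines $g(x)$. So the missing corners of a given pattern are ordered by $g$ alone or by $f$ alone. By Dickson's lemma, an antichain contains only finitely many of them.

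For the second assertion take distinct $\theta_1,\theta_2,\theta_3\in\Theta$ and $n\in\N_0$. For $0\le j\le n$, consider the corner with
\[
x_a=\kappa,\qquad x_{\theta_1}=j,\qquad x_{\theta_2}=n-j,\qquad x_{\theta_3}=\aleph_0^-,
\]
and all other coordinates zero. Comparing $g_{\{\theta_1\}}$ and $g_{\{\theta_2\}}$ shows that these $n+1$ missing corners form an antichain. Being finite, it is admissible. The empty set is admissible as well.

\medskip
(iii) The upper bound follows from $|\Gh|\le|\K|$. Write $\kappa=\aleph_\gamma$. If $\gamma$ is uncountable, then $|\Lambda|=|\gamma|=|\K|$, and the first construction attains the bound. Otherwise $|\K|=\aleph_0$. For $n\in\N_0$, let $y^n$ be the missing corner with
\[
y^n_a=\aleph_n,\qquad y^n_b=n,\qquad y^n_{\theta_1}=\kappa,\qquad y^n_{\theta_2}=\aleph_0^-,
\]
and all other coordinates zero. Let $q^n\in R_{y^n}$ be obtained by replacing $\aleph_0^-$ with $0$. If $y^k\sle q^n$, then $\aleph_k\le\aleph_n$ and $k\ge n$, so $k=n$. Hence $\{y^n:n\in\N_0\}$ is admissible.
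\end{proof}

\subsection{ }\label{app:local}

\begin{proof}[Proof of Lemma \ref{lem:local}]
None of the relations in the statement changes when $Q$ is permuted.

\medskip
(i) Suppose that $P\lto_{\aleph_0}Q$. We may assume that $P\tle Q$ and that the two profiles agree outside a finite set $D$. By Lemma \ref{lem:perm}, the count vectors $p,q$ of their restrictions to $D$ satisfy \eqref{O1}. For $\theta\in\Theta\setminus Z$ we have $\delta_\theta=q_\theta-p_\theta$. So if $Z\cap\W_a=\varnothing$, then
\begin{equation}\label{localineq}
\sum_{W\in\W_a}\delta_W=q_a-p_a\ge e(p,q)\ge\sum_{\theta\in\Theta\setminus Z}\max(-\delta_\theta,0).
\end{equation}
This proves \eqref{L1}, and \eqref{L2} is symmetric.

Conversely, let $P\sle_BQ$. Form finite sets $D,D'\subseteq V$ as follows. For each $W\notin Z$, put in $D$ exactly $\max(-\delta_W,0)$ voters from $P^{-1}(W)$, and put in $D'$ exactly $\max(\delta_W,0)$ voters from $Q^{-1}(W)$. Then every preference has the same multiplicity in $P$ outside $D$ as in $Q$ outside $D'$. This remains true if we add finitely many voters from $P^{-1}(Z)$ to $D$, or from $Q^{-1}(Z)$ to $D'$.

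Let $p,q$ be the count vectors of $P|_D$ and $Q|_{D'}$, and define the integers
\[
s=q_a-p_a-e(p,q),\qquad t=p_b-q_b-e(q,p).
\]
For these finite vectors, $p\sle q$ says precisely that $s=t\ge0$. Before any voters are added, \eqref{L1} gives $s\ge0$ unless $Z$ meets $\W_a$, and \eqref{L2} gives $t\ge0$ unless $Z$ meets $\W_b$. We can arrange $s=t\ge0$ in each of three cases.
\begin{itemize}
\item Suppose that $Z$ meets $\W_a\cup\W_b$. If it meets $\W_a$, adding voters with a preference in $Z\cap\W_a$ to $D$ or to $D'$ gives $s$ any integer value and leaves $t$ unchanged. If it meets $\W_b$, we can likewise give $t$ any value and leave $s$ unchanged. At least one of $s,t$ is thus adjustable, and one that is not adjustable is already nonnegative.
\item Suppose that $\varnothing\ne Z\subseteq\Theta$. Then $s,t\ge0$. Take $\theta\in Z$, for which $p_\theta=q_\theta=0$. If $s>t$, add $s-t$ voters of type $\theta$ to $D$. If $t>s$, add $t-s$ such voters to $D'$. This lowers the larger of $s,t$ to the smaller.
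\item Suppose that $Z=\varnothing$. Then $s,t\ge0$ and $s-t=\sum_W\delta_W$. This sum is zero, because $P$ differs from a permutation of $Q$ at finitely many voters.
\end{itemize}
Lemma \ref{lem:perm} now gives a bijection $\pi:D\to D'$ with $P_i\tle Q_{\pi(i)}$ for $i\in D$. Extend it by a bijection $V\setminus D\to V\setminus D'$ with $P_i=Q_{\pi(i)}$. The resulting permutation shows that $P\lto_{\aleph_0}Q$.

\medskip
(ii) By Lemma \ref{lem:perm}, $P\lto_\lambda Q$ always implies $\chi(P)\sle\chi(Q)$. Assume conversely that $\chi(P)\sle\chi(Q)$.

Let $\lambda$ be uncountable. We may assume that $P$ and $Q$ agree outside a set $D$ with $|D|<\lambda$. Lemma \ref{lem:perm} gives a permutation $\pi$ with $P\tle Q\circ\pi$. The set $D^*=\bigcup_{n\in\mathbb Z}\pi^n(D)$ is invariant under $\pi$ and has at most $|D|\cdot\aleph_0<\lambda$ members. The permutation equal to $\pi$ on $D^*$ and to the identity elsewhere shows that $P\lto_\lambda Q$.

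Finally, let $\lambda=\aleph_0$ and let $A$ be finite. Let $p,q$ now be the count vectors of the whole profiles. If $Z\cap\W_a=\varnothing$, then $p_a$ and $q_a$ are finite, because $\W_a$ is finite. So \eqref{O1} again gives \eqref{localineq}. Thus \eqref{L1} holds, and so does \eqref{L2} by symmetry. Part (i) gives $P\lto_{\aleph_0}Q$.
\end{proof}

\end{document}
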